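\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\vt}{\vartheta}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{\bf Root-$n$ Estimation of Simultaneous Spatial GARCH Models with Sparse Weights and Bounded Errors of Unknown Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In spatial GARCH models, neighbouring locations drive each other's volatility without delay. For a general class of such models, Otto and Schmid (2021) give a consistency theorem for non-linear least squares, which requires the log-volatilities to be asymptotically non-random. In this paper, we construct an estimator that does not need this condition. It minimizes the dependence between each residual and a leave-one-out version of the volatility. We assume independent, identically distributed, bounded errors with a finite second logarithmic moment and a known scale normalization, smooth contractive link functions, and row-standardized weights whose neighbourhoods grow subexponentially. Under an identification condition, the estimator is $\sqrt n$-consistent, and it is asymptotically normal at interior parameters. For the additive spatial GARCH model, the errors are necessarily bounded. Away from the boundary of its existence region, we derive the identification condition from a rank condition on the weights alone, which Rook and Queen contiguity satisfy. In the same model, least squares is shown to be inconsistent at interior parameters whenever mutual neighbours carry a non-vanishing share of the weight.
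\end{abstract}

\section{Introduction}

Spatial versions of the ARCH and GARCH models describe clusters of high and low risk in a single cross-section. \cite{OSG18} introduced the additive spatial ARCH model and discussed the asymptotics of maximum likelihood for triangular weights and a known error density. Most of the later theory concerns logarithmic models, which become linear spatial autoregressions after a log-squared transformation (\citealt{SM21,SZZ23,ODT24}; see \citealt{Review23} for a survey). In particular, \cite{SZZ23} obtain an asymptotically normal GMM estimator for such a model without specifying the error distribution, assuming that the moment equations have a unique root and full rank.

\cite{OS21} placed these models in a common framework and introduced the additive spatial GARCH (spGARCH) model. To our knowledge, their Theorem~3, with its local variant, is the only consistency theorem for this framework, or for the spGARCH model with simultaneous dependence. It concerns the non-linear least-squares estimator (NLSE) and gives no rate. Besides an identification condition, it assumes that
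\begin{equation}\label{eq:OS}
\frac1n\sum_{i=1}^n\bigl(\log h_\vt(\boldsymbol s_i)-E\log h_\vt(\boldsymbol s_i)\bigr)^2\stackrel{p}{\to}0
\end{equation}
for all parameters $\vt$, where $h_\vt(\boldsymbol s_i)$ is the volatility at location $\boldsymbol s_i$. Thus, the volatility has to be asymptotically non-random.

In this paper, we remove \eqref{eq:OS} and strengthen the conclusion to $\sqrt n$-consistency and, at interior parameters, asymptotic normality with an estimable covariance matrix (Theorem~\ref{th:main}). We require sparse weights, smooth contractive links, bounded errors and an identification condition. For several classes of links, the last condition is reduced to a rank condition on the weights (Theorem~\ref{th:ident}). For the spGARCH model, the errors are bounded whenever the process exists. Under the two conditions on the weights, we cover all non-degenerate distributions of the squared errors with a finite second logarithmic moment, discrete ones included, except on the boundary of the existence region (Corollary~\ref{cor:spGARCH}). A new estimator is needed for this. In the spGARCH model with sparse weights, \eqref{eq:OS} fails, and mutual neighbours make the NLSE inconsistent (Theorem~\ref{th:NLS}).

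Several ingredients are borrowed. Estimation by minimum distance from independence is due to \cite{Manski83} and \cite{BW02}, and a continuum of moment conditions is treated by \cite{CF00}. The edges of the support have been used to separate linear mixtures of bounded signals (e.g., \citealt{Pham00}). Our local approximations follow the idea of near-epoch and functional dependence (\citealt{JP12,JWWX25}), and the covariance estimator is of the type proposed by \cite{Conley99}. Minimum distance from independence usually relies on independent replications and exogenous variables, and here there are neither. The new elements are a leave-one-out instrument and the proof that it identifies the parameters both globally and to first order.

Section~\ref{sec:models} describes the models. Section~\ref{sec:inference} presents the estimator and the results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are collected in the Appendix.

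\section{Spatial GARCH-Type Models}\label{sec:models}

Let $Y_i$, $h_i$ and $\varepsilon_i$ be the observation, the volatility and the error at location $\boldsymbol s_i$, $i=1,\dots,n$. We write $x=(Y_i^2)_{i\le n}$ and $e=(\varepsilon_i^2)_{i\le n}$. Scalar functions act on vectors componentwise, and $\circ$ is the componentwise product. The vector $u^{i\to s}$ is $u$ with its $i$-th entry replaced by $s$.

\subsection{Generalized Approach}

The parametric model of \cite{OS21} is
\begin{equation}\label{eq:model}
Y=\diag(h)^{1/2}\varepsilon,\qquad f(h)=\alpha\one+\rho\W_1\gamma(x)+\lambda\W_2f(h).
\end{equation}
The functions $f$ and $\gamma$ are known. So are the $n\times n$ matrices $\W_1$ and $\W_2$, which are non-negative and row-standardized with zero diagonals. The parameter $\vt=(\rho,\lambda,\alpha)'$ ranges over a box
\[
\Theta=[\rho_l,\rho_u]\times[\lambda_l,\lambda_u]\times[\alpha_l,\alpha_u]\subset(0,\infty)\times[0,1)\times(0,\infty)
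\]
with non-empty interior. The subscript $0$ refers to the true value $\vt_0\in\Theta$. Put
\[
a=\frac{\alpha}{1-\lambda},\quad b=\frac{\rho}{1-\lambda},\quad \B=\rho(\I-\lambda\W_2)^{-1}\W_1,\quad g=\log f^{-1},
\]
so that $\B\one=b\one$. For $y\in[0,\infty)^n$, let
\[
F(\vt;y)=a\one+\B\gamma(y),\qquad \ell(\vt;y)=g(F(\vt;y)).
\]
Then $\log h_\vt(\boldsymbol s_i)=\ell_i(\vt;x)$, and the model reads $x=e\circ\exp\ell(\vt_0;x)$.

\begin{assumption}\label{A:err}
The $e_i$ are independent and identically distributed. Their distribution does not depend on $n$, is non-degenerate, and has bounded support $S$ with $M=\max S$. Moreover, $E(\log e_1)^2<\infty$, and $c=E\log e_1$ is known.
\end{assumption}

The constant $c$ fixes the scale, as in \cite{OS21}. We write $\eta_i=\log e_i-c$.

\begin{assumption}\label{A:link}
The function $\gamma$ is bounded and three times continuously differentiable on $[0,\infty)$. The function $g$ is three times continuously differentiable with $g'>0$ on a compact interval $\mathcal F$ that contains all values $F_i(\vt;y)$. There is an $L<1$ such that
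\[
\sum_{j}\Bigl|y_j\frac{\partial\ell_i(\vt;y)}{\partial y_j}\Bigr|\le L\qquad\text{for all } n,\ i,\ \vt\in\Theta,\ y\in[0,\infty)^n .
\]
\end{assumption}

Note that $\gamma$ may be altered outside the range of the data without changing the process. The examples below use this freedom.

\subsection{Properties of spatial GARCH models}

Assumption~\ref{A:link} gives
\begin{equation}\label{eq:contr}
\|\ell(\vt;y\circ\exp z)-\ell(\vt;y)\|_\infty\le L\|z\|_\infty .
\end{equation}
Hence, $z\mapsto\ell(\vt;u\circ\exp z)$ is a contraction for each $u\in[0,\infty)^n$. By Banach's theorem, which \cite{OS21} also use for this purpose, the equation $y=u\circ\exp\ell(\vt;y)$ has exactly one solution $y=X(\vt,u)$. In particular, $x=X(\vt_0,e)$. The squared residuals
\[
r(\vt)=x\circ\exp(-\ell(\vt;x))
\]
satisfy $r(\vt_0)=e$ and $X(\vt,r(\vt))=x$ for all $\vt$.

The contraction maps constant vectors to constant vectors. Thus, $X(\vt_0,M\one)=\bar x\one$ with a number $\bar x>0$ that does not depend on $n$. If $\gamma$ is non-decreasing, then the fixed point is non-decreasing in $u$, so $X(\vt_0,u)\le\bar x\one$ on $[0,M]^n$.

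\subsection{Examples of spatial GARCH models}

\begin{example}[spGARCH process]\label{ex:sp}
Let $h=\alpha_0\one+\rho_0\W_1x+\lambda_0\W_2h$. Any non-negative solution satisfies
\[
\min_ih_i\ge\alpha_0+(\rho_0\min_ie_i+\lambda_0)\min_ih_i ,
\]
so $\rho_0\min_ie_i+\lambda_0<1$. With independent and identically distributed errors, the process can therefore exist almost surely only if the errors are bounded and $\rho_0M+\lambda_0\le1$. For spatial ARCH models, the need for bounded errors was pointed out by \cite{OSG18}.

Conversely, if $\rho_0M+\lambda_0<1$, the linear system for $h$ has a unique solution, and $x_i\le\bar x=M\alpha_0/(1-\rho_0M-\lambda_0)$. Fix a smooth concave function $\gamma_1$ with $\gamma_1(y)=y$ on $[0,1]$ that is constant on $[2,\infty)$, and let $\gamma_K(y)=K\gamma_1(y/K)$. For each $K\ge\bar x$, the process solves \eqref{eq:model} with $f(h)=h$ and $\gamma=\gamma_K$. Since $0\le y\gamma_K'(y)\le\gamma_K(y)$, Assumption~\ref{A:link} holds with $L=1-\alpha_l/\max\mathcal F$. No stability condition is needed at the other points of $\Theta$.
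\end{example}

\begin{example}[Hybrid process of \citealt{SM21}]
Let $f=\gamma=\log$, $\rho_u+\lambda_u<1$ and $0\notin S$. Then all $\log x_i$ lie in a fixed compact interval. Replace $\gamma(y)$ by $\gamma^*(\log y)$, where $\gamma^*$ is smooth with derivative in $[0,1]$, equals the identity on this interval, and is constant near $\pm\infty$. Assumption~\ref{A:link} holds with $L=\rho_u/(1-\lambda_u)$.
\end{example}

\section{Statistical Inference}\label{sec:inference}

\subsection{Choice of Weight Matrices}

Join $i$ and $j$ by an edge if $\W_1+\W_2$ has a positive entry at $(i,j)$ or $(j,i)$. Let $d(i,j)$ be the distance in this graph, and let $N(k)=\sup_{n,i}\#\{j:d(i,j)\le k\}$. By sparse weights, we mean the following.

\begin{assumption}\label{A:sparse}
$N(k)$ is finite for all $k$, and $N(k)^{1/k}\to1$ as $k\to\infty$.
\end{assumption}

This holds, for instance, if the locations lie in a Euclidean space at distances of at least one and the weights vanish beyond a fixed range. The weights need not be symmetric, triangular or translation invariant, and they need not converge in any sense.

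The next condition is used only to verify identification. Let $\|\mathbf A\|_*=n^{-1}\sum_{i,j}|A_{ij}|$.

\begin{assumption}\label{A:rank}
There is a $\kappa_0>0$ such that, for all large $n$, all $\lambda\in[\lambda_l,\lambda_u]$ and all real $c_1,c_2,c_3$,
\[
\|c_1\W_1+c_2\W_2\W_1+c_3(\I-\lambda\W_2)(\I-\lambda_0\W_2)\|_*\ge\kappa_0(|c_1|+|c_2|+|c_3|).
\]
\end{assumption}

For $\W_1=\W_2=\W=(w_{ij})$, it suffices that
\begin{equation}\label{eq:twostep}
\liminf_{n\to\infty}\frac1n\sum_{i\ne j,\;w_{ij}=0}(\W^2)_{ij}>0 .
\end{equation}
Indeed, the matrix in Assumption~\ref{A:rank} is then $k_0\I+k_1\W+k_2\W^2$, and the map from $(c_1,c_2,c_3)$ to $(k_0,k_1,k_2)$ has a bounded inverse. The entries appearing in \eqref{eq:twostep} control $k_2$, while $\|\W^2\|_*=1$ and $\|k_0\I+k_1\W\|_*=|k_0|+|k_1|$. Rook and Queen contiguity on growing square grids satisfy \eqref{eq:twostep} and Assumption~\ref{A:sparse}.

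Some condition of this kind is needed. Consider the spGARCH model on disjoint groups of equal size, with equal weights within each group. Then $\B/a$ is a linear combination of $\I$ and $\W$. For each $\lambda$, the ratio $\rho/\alpha$ can be chosen such that $\B/a-\B_0/a_0=\nu\I$ for some $\nu$. The variables $1/r_i(\vt)=a/(a_0e_i)+a\nu$ are then independent and identically distributed, and a common rescaling of $\rho$ and $\alpha$ restores the value of $c$. Thus, an interior $\vt_0$ is not identified.

\subsection{Parameter Estimation}

Because of the feedback between locations, the observations around $\boldsymbol s_i$ depend on $e_i$ and cannot serve as instruments. We therefore replace the $i$-th residual by a fixed number $s$, solve the model again, and compare the log-volatilities that two parameter values assign to the result. That is, we define
\[
Z_i(\vt,u;\tilde\vt,s)=\ell_i(\tilde\vt;y)-\ell_i(\vt;y)\quad\text{with}\quad y=X(\vt,u^{i\to s}).
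\]
This quantity does not involve $u_i$. At $\vt=\vt_0$ and $u=r(\vt_0)=e$, it is thus independent of the $i$-th residual.

Let $K$ be a known upper bound for all $x_i$, and let $\bar s=K/\min_{\mathcal F}f^{-1}$, so that $r_i(\vt)\le\bar s$ and $M\le\bar s$. Let $\mu$ be the uniform distribution on $\Theta\times[0,\bar s]\times[0,1]^2$. For $\tau=(\tilde\vt,s,t_1,t_2)$ in this set, put
\[
\varphi_i(\vt,\tau)=\exp(t_1r_i(\vt)),\qquad \chi_i(\vt,\tau)=\exp\bigl(t_2Z_i(\vt,r(\vt);\tilde\vt,s)\bigr).
\]
With $\bar\varphi$ and $\bar\chi$ denoting averages over $i$, define the following elements of the Hilbert space $\mathbb R\times L^2(\mu)$:
\[
\hat\xi_i(\vt)=\bigl(\log r_i(\vt)-c,\ (\varphi_i-\bar\varphi)(\chi_i-\bar\chi)\bigr),\qquad \hat m_n(\vt)=\frac1n\sum_{i=1}^n\hat\xi_i(\vt).
\]
The estimator is any measurable choice of
\begin{equation}\label{eq:est}
\hat\vt_n\in\arg\min_{\vt\in\Theta}\|\hat m_n(\vt)\|^2 .
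\end{equation}

Let $J$ be uniformly distributed on $\{1,\dots,n\}$ and independent of $e$. Moments involving $J$ are thus pooled over the locations. With
\[
\Delta_i(\vt,u)=\ell_i(\vt;X(\vt_0,u))-\ell_i(\vt_0;X(\vt_0,u)),
\]
our identification condition is that, for some $\kappa>0$ and all $\vt\in\Theta$,
\begin{equation}\label{eq:ID}
\liminf_{n\to\infty}\Bigl\{\bigl(E\Delta_J(\vt,e)\bigr)^2+\Var\Delta_J(\vt,e^{J\to M})\Bigr\}\ge\kappa\|\vt-\vt_0\|^2 .
\end{equation}
The first term is a pooled version of the identification function of \cite{OS21}. The second term uses the variability of the volatility as an additional source of information.

To describe the limit distribution, let
\[
m_n(\vt)=\bigl(E\log r_J(\vt)-c,\ \Cov(\varphi_J,\chi_J)\bigr),
\]
and let $D_n$ be its derivative at $\vt_0$, with adjoint $D_n^*$. Evaluating at $\vt_0$, put
\begin{gather*}
\xi_i=\bigl(\eta_i,\ (\varphi_i-E\varphi_J)(\chi_i-E\chi_J)\bigr),\qquad \psi_i=D_n^*\xi_i\in\mathbb R^3,\\
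\Sigma_n=\Cov\Bigl(n^{-1/2}\sum_i\psi_i\Bigr),\qquad \Omega_n=(D_n^*D_n)^{-1}\Sigma_n(D_n^*D_n)^{-1}.
\end{gather*}
The estimator $\hat\Omega_n$ is obtained by replacing $D_n$ with the derivative $\hat D_n$ of $\hat m_n$ at $\hat\vt_n$, and $\Sigma_n$ with
\[
\hat\Sigma_n=\frac1n\sum_{d(i,j)\le k_n}\hat\psi_i\hat\psi_j',\qquad\hat\psi_i=\hat D_n^*\hat\xi_i(\hat\vt_n).
\]
Here, $k_n\to\infty$ so slowly that $N(k_n)=o(n^{1/4})$.

\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{A:err}--\ref{A:sparse} and \eqref{eq:ID} hold.
\begin{itemize}
\item[a)] Then $\hat\vt_n-\vt_0=O_p(n^{-1/2})$.
\item[b)] Let $\vt_0$ be an interior point of $\Theta$. Then $\Omega_n$ is well defined for large $n$ and bounded, and $\hat\Omega_n-\Omega_n\stackrel p\to0$. Along every subsequence on which $\Omega_n$ converges to some $\Omega$,
\[
\sqrt n(\hat\vt_n-\vt_0)\stackrel d\to\mathcal N(0,\Omega).
\]
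\item[c)] If, in addition, $S$ has no isolated points, then the eigenvalues of $\Omega_n$ are bounded away from zero for large $n$, and $\sqrt n\,\hat\Omega_n^{-1/2}(\hat\vt_n-\vt_0)\stackrel d\to\mathcal N(0,\I_3)$.
\end{itemize}
\end{theorem}

The additional condition in c) holds for every continuous error distribution. Next, we give primitive conditions for \eqref{eq:ID}.

\begin{theorem}\label{th:ident}
Suppose that Assumptions \ref{A:err}--\ref{A:rank} hold and that $\gamma$ is non-decreasing with $\gamma'(\bar x)>0$. Then \eqref{eq:ID} holds in each of the following cases:
\begin{itemize}
\item[(i)] $f(h)=h$, and $\gamma(y)=y$ on $[0,\bar x]$;
\item[(ii)] $M$ is not isolated in $S$, $\gamma\ge0$, and $zg'(z)$ is non-decreasing on $\mathcal F$;
\item[(iii)] $M$ is not isolated in $S$, and $f=\log$.
\end{itemize}
\end{theorem}

The condition on $g$ in (ii) says that the elasticity $hf'(h)/f(h)$ is non-increasing, as it is for $f(h)=h^\delta$ with $\delta>0$. Case (i) is the spGARCH model, for which the bound $K$ need not be known either.

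\begin{corollary}\label{cor:spGARCH}
Consider an spGARCH process with $\rho_0M+\lambda_0<1$ under Assumptions \ref{A:err}, \ref{A:sparse} and \ref{A:rank}. Compute \eqref{eq:est} with $K=\lceil\max_iY_i^2\rceil$ and $\gamma=\gamma_K$. Then statements a)--c) of Theorem~\ref{th:main} hold.
\end{corollary}

\subsection{Comparison with Least Squares}

The NLSE minimizes $Q_n(\vt)=n^{-1}\sum_i(\log r_i(\vt)-c)^2$. The following theorem shows that \eqref{eq:OS} excludes the models of Theorem~\ref{th:ident}, and that it cannot simply be dropped from the theorem of \cite{OS21}.

\begin{theorem}\label{th:NLS}
Suppose that Assumptions \ref{A:err} and \ref{A:sparse} hold.
\begin{itemize}
\item[a)] If Assumption~\ref{A:link} holds and $\gamma$ is non-decreasing with $\gamma'(\bar x)>0$, then \eqref{eq:OS} fails at $\vt=\vt_0$.
\item[b)] Consider an spGARCH process with $\rho_0M+\lambda_0<1$ and interior $\vt_0$, and let $\liminf_nn^{-1}\tr(\W_1^2)>0$. Then there is a $\delta>0$ such that, with probability tending to one, $Q_n$ has neither a minimizer nor a stationary point within distance $\delta$ of $\vt_0$.
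\end{itemize}
\end{theorem}

The trace condition holds for Rook and Queen contiguity. Part b) is the counterpart of the simultaneity bias of least squares in linear spatial autoregressions (\citealt{Whittle54}).

\section{Discussion and Conclusions}\label{sec:conclusion}

We have shown that an spGARCH process with sparse weights satisfying a rank condition can be estimated at the rate $\sqrt n$ from one cross-section, without knowledge of the shape of the error distribution. The same holds for other smooth contractive links with bounded errors under \eqref{eq:ID}. The bounded support that the additive model imposes is usually regarded as a drawback. In our proofs, its upper end point is what identifies the parameters.

Several cases are not covered. These are the boundary $\rho_0M+\lambda_0=1$, dense weights, triangular weights (which cannot be row-standardized in every row), non-smooth links, and links that admit unbounded errors, such as the hybrid model with Gaussian noise. Theorem~\ref{th:main} therefore does not formally contain the theorem of \cite{OS21}, which concerns a different estimator under different hypotheses. We make no claim of efficiency, and the finite-sample behaviour of \eqref{eq:est} has not been examined.

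\section{Appendix}
\section*{Proofs}

Throughout, $C$ denotes positive constants that do not depend on $n$, the locations, $\vt$ or $\tau$. All vectors at which $\ell$ and $X$ are evaluated lie in a cube $[0,C]^n$. For $\omega\in(0,1)$, let $\|y\|_{(i)}=\max_j\omega^{d(i,j)}|y_j|$. By Assumption~\ref{A:sparse}, the series $\sum_j\omega^{d(i,j)}$ is bounded, with tails that are small uniformly in $n$ and $i$, for every $\omega<1$. The lemmas below are stated under Assumptions \ref{A:err}--\ref{A:sparse}.

\begin{lemma}\label{L:reg}
On such a cube, the derivatives of $\ell(\vt;y)$ and $X(\vt,u)$ up to order three, in both arguments, are bounded uniformly in $n$ as multilinear maps with respect to the maximum norm. Moreover, there is an $\omega<1$ such that $\ell(\vt;\cdot)$, $\partial_\vt\ell(\vt;\cdot)$ and $X(\vt,\cdot)$ are $C$-Lipschitz with respect to each $\|\cdot\|_{(i)}$.
\end{lemma}

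\begin{proof}
The matrix $\B$ and its derivatives have bounded absolute row sums, and $g$ and $\gamma$ act componentwise. This gives the first claim for $\ell$. Next, $X=u\circ\exp z$, where $z=\ell(\vt;u\circ\exp z)$. The Jacobian of the right side in $z$ is $\Pm=(y_k\,\partial\ell_j/\partial y_k)_{j,k}$, and $\|(\I-\Pm)^{-1}\|_\infty\le1/(1-L)$. Implicit differentiation gives the first claim for $X$.

The norm $\|\mathbf A\|_\omega=\max_j\sum_k|A_{jk}|\omega^{-d(j,k)}$ is submultiplicative, and $\|\mathbf Ay\|_{(i)}\le\|\mathbf A\|_\omega\|y\|_{(i)}$ by the triangle inequality for $d$. We have $\B=\rho\sum_{l\ge0}\lambda^l\W_2^l\W_1$, where $\W_2^l\W_1$ is a stochastic matrix that vanishes beyond distance $l+1$. For $\omega>\lambda_u$, the norms $\|\B\|_\omega$ and $\|\partial_\vt\B\|_\omega$ are therefore bounded, and
\[
\sum_kB_{jk}(\omega^{-d(j,k)}-1)\le\rho_u\sum_{l\ge0}\lambda_u^l(\omega^{-l-1}-1)\to0\qquad(\omega\uparrow1).
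\]
Since $|P_{jk}|\le CB_{jk}$ and $\|\Pm\|_\infty\le L$, we can fix $\omega$ such that $\|\Pm\|_\omega\le(1+L)/2$. The Jacobians of the three maps are finite sums of products of bounded diagonal matrices, $\B$, $\partial_\vt\B$ and $(\I-\Pm)^{-1}$. Hence, they are bounded in $\|\cdot\|_\omega$.
\end{proof}

We call functions $\zeta_1,\dots,\zeta_n$ on $[0,M]^n$ \emph{local} if $|\zeta_i|\le C$ and $|\zeta_i(u)-\zeta_i(u')|\le C\|u-u'\|_{(i)}$. By Lemma~\ref{L:reg}, the quantities $r_i$, $\varphi_i$, $\chi_i$ and $\Delta_i(\vt,\cdot)/\|\vt-\vt_0\|$ are local functions of the error vector, uniformly in $\vt$ and $\tau$. Products of local functions are local.

For square-integrable $\Phi=\Phi(e)$ and an independent copy $e'$ of $e_1$, put
\[
\mathcal E(\Phi)=\frac12\sum_jE\bigl(\Phi(e)-\Phi(e^{j\to e'})\bigr)^2 .
\]
In terms of the Hoeffding decomposition $\Phi=\sum_{A\subset\{1,\dots,n\}}\Phi_A$, this equals $\sum_A|A|\,E\Phi_A^2$. Hence, $\Var\Phi\le\mathcal E(\Phi)$, which is the inequality of \cite{ES81}. Conversely, $\mathcal E(\Phi)\le N\Var\Phi$ if $\Phi$ is a sum of functions of at most $N$ coordinates each.

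\begin{lemma}\label{L:local}
Let $\zeta_i=\zeta_i(e)$ be local, and let $\zeta_i^{(k)}=E(\zeta_i\mid e_j:d(i,j)\le k)$.
\begin{itemize}
\item[a)] It holds that $\Var(\sum_i\zeta_i)\le Cn$, $|\zeta_i-\zeta_i^{(k)}|\le C\omega^k$ and $\mathcal E(\sum_i(\zeta_i-\zeta_i^{(k)}))\le Cn\omega^k$.
\item[b)] If $E\zeta_J^2\to0$, then $n^{-1}\sum_i\sup_{u\in S^n}|\zeta_i(u)|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The second bound follows from the definition. A change of $e_j$ changes $\zeta_i$ and $\zeta_i^{(k)}$ by at most $C\omega^{d(i,j)}$. It thus changes their difference by at most $C\min(\omega^k,\omega^{d(i,j)})\le C\omega^{k/2}\omega^{d(i,j)/2}$. Summation over $i$ gives the other two bounds.

b) Fix $\delta>0$ and $k$ with $M\omega^k\le\delta$. By compactness, $p_\delta=\inf_{s\in S}P(|e_1-s|\le\delta)>0$. For $u\in S^n$, the event $\|e-u\|_{(i)}\le\delta$ has probability at least $p_\delta^{N(k)}$. Therefore, $|\zeta_i(u)|\le C\delta+p_\delta^{-N(k)}E|\zeta_i(e)|$. Average over $i$, and let $n\to\infty$ and then $\delta\to0$.
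\end{proof}

The next lemma says that raising one residual under $\vt$, with the others held fixed, raises the residual at the same location under every other parameter $\tilde\vt$.

\begin{lemma}\label{L:mono}
Let $\Psi(s)=s\exp(-Z_i(\vt,u;\tilde\vt,s))$ and $\beta=(1-L)/(1+L)$. Then $\Psi(s)\le(s/s')^\beta\Psi(s')$ for $0<s<s'$.
\end{lemma}

\begin{proof}
Let $y=X(\vt,u^{i\to s})$ and $y'=X(\vt,u^{i\to s'})$. Then $y'=y\circ\exp z$, where
\[
z_j=\ell_j(\vt;y')-\ell_j(\vt;y)+1_{\{j=i\}}\log(s'/s).
\]
By \eqref{eq:contr}, $|z_j|\le L\|z\|_\infty$ for $j\ne i$, and $|z_i-\log(s'/s)|\le L\|z\|_\infty$. It follows that $\|z\|_\infty=z_i\ge\log(s'/s)/(1+L)$. Since $\Psi(s)=y_i\exp(-\ell_i(\tilde\vt;y))$, inequality \eqref{eq:contr} at $\tilde\vt$ gives $\log\Psi(s')-\log\Psi(s)\ge(1-L)z_i$.
\end{proof}

\begin{lemma}\label{L:sep}
It holds that $m_n(\vt_0)=0$. Under \eqref{eq:ID}, there is a $\kappa_1>0$ such that $\|m_n(\vt)\|\ge\kappa_1\|\vt-\vt_0\|$ for all $\vt\in\Theta$ and all large $n$.
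\end{lemma}

\begin{proof}
The first claim holds because $e_J$ is independent of $Z_J(\vt_0,e;\tilde\vt,s)$. If the second claim is false, there are, along a subsequence, points $\vt_n\ne\vt_0$ with $\vt_n\to\vt$ and $\|m_n(\vt_n)\|=o(\|\vt_n-\vt_0\|)$. By Lemma~\ref{L:reg}, $m_n$ has bounded first and second derivatives in $(\vt,\tau)$. For $m_n(\vt)$ and its first $\vt$-derivatives, convergence to zero in $L^2(\mu)$ thus implies convergence to zero at every $\tau$. The first component of $m_n(\vt)$ is $-E\Delta_J(\vt,e)$.

\emph{Case 1: $\vt\ne\vt_0$.} Here $m_n(\vt)\to0$, so $E\Delta_J(\vt,e)\to0$. Consider
\[
e_*=e_J,\quad R=r_J(\vt),\quad Z(s)=Z_J(\vt,r(\vt);\vt_0,s),\quad G(s)=s\exp(-\Delta_J(\vt,e^{J\to s})),
\]
and put $\Psi(s)=s\exp(-Z(s))$. Then
\begin{equation}\label{eq:rel}
\Psi(R)=e_*,\qquad G(e_*)=R,\qquad e_*\text{ is independent of }G,
\end{equation}
where the first identity uses $X(\vt,r(\vt))=x$. The random functions $Z$ on $[0,\bar s]$ and $G$ on $[0,M]$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, $(e_*,R,Z,G)$ converges in distribution along a further subsequence. We use the same letters for the limit. Both \eqref{eq:rel} and the inequality of Lemma~\ref{L:mono} pass to the limit, and $e_*$ is distributed as $e_1$.

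In the limit, $\Cov(\exp(t_1R),\exp(t_2Z(s)))=0$ for all $s$ and all $(t_1,t_2)\in[0,1]^2$. As the variables are bounded, $R$ is independent of $Z(s)$ for each $s$. Let $M'\in(0,\bar s]$ be the essential supremum of $R$. We have
\[
\Psi(M')\le\Psi(R)+C(M'-R)\le M+C(M'-R).
\]
The event $\{R>M'-\delta\}$ has positive probability and is independent of $\Psi(M')$. Hence, $\Psi(M')\le M+C\delta$ almost surely for every $\delta>0$, so $\Psi(M')\le M$. Lemma~\ref{L:mono} now gives $e_*=\Psi(R)\le(R/M')^\beta M$, that is,
\[
M'(e_*/M)^{1/\beta}\le G(e_*)\le M'.
\]
Thus, $|G(M)-M'|\le C(M-e_*)$. Since $e_*$ is independent of $G(M)$ and has essential supremum $M$, we obtain $G(M)=M'$ almost surely. Consequently, $\Var\Delta_J(\vt,e^{J\to M})\to0$ along the subsequence, which contradicts \eqref{eq:ID}.

\emph{Case 2: $\vt=\vt_0$.} We may assume that $(\vt_n-\vt_0)/\|\vt_n-\vt_0\|\to v$. Taylor's formula gives $D_nv\to0$. As $\Theta$ is a box, $\tilde\vt=\vt_0+\delta v$ lies in $\Theta$ for small $\delta>0$. Fix such a $\delta$, and put
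\[
V_i(s)=v'\partial_\vt\ell_i(\vt_0;X(\vt_0,e^{i\to s})),\qquad Z=Z_J(\vt_0,e;\tilde\vt,M)=\Delta_J(\tilde\vt,e^{J\to M}).
\]
Then $|Z|\le C\delta$ and $|Z-\delta V_J(M)|\le C\delta^2$. The derivative of $r_i$ at $\vt_0$ in direction $v$ is $-e_iV_i(e_i)$. Let $\dot Z$ be the corresponding derivative of $Z_J(\vt,r(\vt);\tilde\vt,M)$, which is bounded.

As in Case 1, pass to a limit $(e_*,V,Z,\dot Z)$ of $(e_J,V_J,Z,\dot Z)$. Here $e_*$ is independent of $(V,Z)$. From $D_nv\to0$, we get
\[
t_1\Cov\bigl(e_*V(e_*)\exp(t_1e_*),\exp(t_2Z)\bigr)=t_2\Cov\bigl(\exp(t_1e_*),\dot Z\exp(t_2Z)\bigr)
\]
on $[0,1]^2$, and by analyticity on $\mathbb R^2$. Differentiate at $t_2=0$. With the continuous function $H(s)=\Cov(V(s),Z)$, this yields
\[
t_1\bigl|E[e_*H(e_*)\exp(t_1e_*)]\bigr|=\bigl|\Cov(\exp(t_1e_*),\dot Z)\bigr|\le C\,E\exp(t_1e_*)\qquad(t_1>0).
\]
Divide by $t_1E\exp(t_1e_*)$ and let $t_1\to\infty$. The exponentially tilted distribution of $e_*$ tends to the point mass at $M$, so $H(M)=0$. Hence,
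\[
\Var Z=\Cov(Z-\delta V(M),Z)\le C\delta^3 .
\]
Furthermore, $E\Delta_J(\tilde\vt,e)=\delta EV_J(e_J)+O(\delta^2)$, and $EV_J(e_J)\to0$ because it is the first component of $-D_nv$. Condition \eqref{eq:ID} at $\tilde\vt$ now gives $\kappa\delta^2\le C(\delta^3+\delta^4)$, with $C$ independent of $\delta$. This is false for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
a) By Lemma~\ref{L:reg}, the first two $\vt$-derivatives of $\hat m_n$ and $m_n$ are bounded by $C$. By Lemma~\ref{L:local} a) and $E\eta_1^2<\infty$, we have $E\|\hat m_n(\vt)-m_n(\vt)\|^2\le C/n$ for each $\vt$. Using finite nets of $\Theta$, we get $\sup_\Theta\|\hat m_n-m_n\|\stackrel p\to0$. Lemma~\ref{L:sep} then gives $\hat\vt_n\stackrel p\to\vt_0$.

Difference quotients with step $n^{-1/4}$ show that $\partial_\vt\hat m_n(\vt_0)-D_n=O_p(n^{-1/4})$. Therefore,
\begin{equation}\label{eq:taylor}
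\hat m_n(\hat\vt_n)=\hat m_n(\vt_0)+D_n(\hat\vt_n-\vt_0)+o_p(\|\hat\vt_n-\vt_0\|).
\end{equation}
Lemma~\ref{L:sep} and the convexity of $\Theta$ imply $\|D_n(\vt-\vt_0)\|\ge\kappa_1\|\vt-\vt_0\|$ on $\Theta$. Since $\|\hat m_n(\hat\vt_n)\|\le\|\hat m_n(\vt_0)\|=O_p(n^{-1/2})$, part a) follows.

b) For interior $\vt_0$, the eigenvalues of $D_n^*D_n$ lie in $[\kappa_1^2,C]$. With probability tending to one, $\hat D_n^*\hat m_n(\hat\vt_n)=0$. Moreover, $\hat D_n-D_n=O_p(n^{-1/4})$ by part a). At $\vt_0$,
\[
\hat m_n(\vt_0)=\frac1n\sum_i\xi_i-\bigl(0,(\bar\varphi-E\varphi_J)(\bar\chi-E\chi_J)\bigr).
\]
The last term is $o_p(n^{-1/2})$, because its first factor is $o_p(1)$ uniformly in $t_1$ and its second factor is $O_p(n^{-1/2})$ in $L^2(\mu)$. Together with \eqref{eq:taylor}, this gives
\[
\sqrt n(\hat\vt_n-\vt_0)=-(D_n^*D_n)^{-1}n^{-1/2}\sum_i\psi_i+o_p(1).
\]
We can write $\psi_i=\pi_n\eta_i+\zeta_i$, where $\pi_n$ is a bounded non-random vector and the components of $\zeta_i$ are local. Since $\varphi_i$ and $\chi_i$ are independent at $\vt_0$ and $E\varphi_i=E\varphi_J$, we have $E\zeta_i=0$. By Lemma~\ref{L:local} a), $\Sigma_n$ is bounded.

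Replace $\zeta_i$ by $\zeta_i^{(k)}$, and $\eta_i$ by its centred truncation at level $k$. By Lemma~\ref{L:local} a), the resulting error in $n^{-1/2}\sum_i\psi_i$ tends to zero in mean square as $k\to\infty$, uniformly in $n$. For fixed $k$, the new summands are bounded. A joint cumulant of $l$ of them vanishes unless their locations are connected by steps of length at most $2k$, and there are $O(n)$ such $l$-tuples. The cumulants of order $l\ge3$ of the normalized sum are thus $O(n^{1-l/2})$. Hence, its characteristic function differs by $o(1)$ from that of the centred normal distribution with the same covariance matrix. Letting $k\to\infty$ proves the asymptotic normality.

It remains to treat $\hat\Sigma_n$. Let $\tilde\Sigma_n$ be the same sum with $\psi_i$ in place of $\hat\psi_i$. By part a), $\max_i\|\hat\xi_i(\hat\vt_n)-\xi_i\|=O_p(n^{-1/2})$. Therefore, $\|\hat\psi_i-\psi_i\|\le O_p(n^{-1/4})(1+|\eta_i|)$ uniformly in $i$, and
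\[
\hat\Sigma_n-\tilde\Sigma_n=O_p(N(k_n)n^{-1/4})=o_p(1).
\]
Approximating $\zeta_i$ and $\zeta_j$ on disjoint balls gives $\|E\psi_i\psi_j'\|\le C\omega^{d(i,j)/2}$, so $E\tilde\Sigma_n-\Sigma_n\to0$. The part $\pi_n\pi_n'n^{-1}\sum_i\eta_i^2$ of $\tilde\Sigma_n$ obeys the law of large numbers. The rest of $n\tilde\Sigma_n$ consists of products of the types $\zeta_i\zeta_j'$, $\eta_i\zeta_j$, and $\eta_i\eta_j$ with $i\ne j$. By Minkowski's inequality, resampling one error changes their sum by at most $CN(k_n)$ in $L^2$. The Efron--Stein inequality bounds the variance of this part of $\tilde\Sigma_n$ by $CN(k_n)^2/n\to0$. Thus, $\hat\Sigma_n-\Sigma_n\stackrel p\to0$, and $\hat\Omega_n-\Omega_n\stackrel p\to0$.

c) By part b), it suffices to bound the eigenvalues of $\Sigma_n$ from below. Suppose that $v_n'\Sigma_nv_n\to0$ along a subsequence, with unit vectors $v_n$. Define
\[
\xi_i(\vt,u)=\Bigl(\log u_i-c,\ \bigl(\exp(t_1u_i)-E\varphi_J\bigr)\bigl(\exp(t_2Z_i(\vt,u;\tilde\vt,s))-E\chi_J\bigr)\Bigr),
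\]
where the centring constants are those at $\vt_0$. Put $\Phi(u)=\sum_i\langle D_nv_n,\xi_i(\vt_0,u)\rangle$. Then $\Phi(e)=\sum_iv_n'\psi_i$, so $\Var\Phi=o(n)$.

Let $\Phi^{(k)}$ be $\Phi(e)$ with $\zeta_i^{(k)}$ in place of $\zeta_i$. Then $\mathcal E(\Phi^{(k)})\le N(k)\Var\Phi^{(k)}$. Applying Lemma~\ref{L:local} a) on both sides gives
\[
\mathcal E(\Phi)/n\le4N(k)\Var(\Phi)/n+CN(k)\omega^k .
\]
Let $n\to\infty$ and then $k\to\infty$. This shows that $\mathcal E(\Phi)=o(n)$.

Write $\Phi(e^{J\to s})-\Phi(e^{J\to M})=\sigma_n\log(s/M)+U_n(s)$ with $\sigma_n=v_n'\pi_n$. The terms $\zeta_i$ with $d(i,J)>k$ contribute at most $C\sum_{l>k}N(l)\omega^l$ to $|U_n'|$, and the other terms contribute at most $CN(k)$ to $|U_n''|$. Thus, the derivatives $U_n'$ are bounded and equicontinuous. Along a further subsequence, $(\sigma_n,U_n,e_J)$ converges in distribution in $\mathbb R\times C^1[0,M]\times\mathbb R$ to some $(\sigma,U,e_*)$, where $e_*$ is independent of $U$.

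Now $\mathcal E(\Phi)/n$ is half the mean squared difference of $\sigma_n\log s+U_n(s)$ at two independent draws $s$ from the distribution of $e_1$. By Fatou's lemma, $\sigma\log s+U(s)$ is therefore almost surely constant on $S\setminus\{0\}$. As $S$ has no isolated points, $\sigma+sU'(s)=0$ on this set. Consequently, the bounded variable $e_J\,\partial_J\Phi(e)=\sigma_n+e_JU_n'(e_J)$ tends to zero in $L^1$.

On the other hand, $m_n(\vt)=E\xi_J(\vt,r(\vt))+O(\|\vt-\vt_0\|^2)$. Moreover, $E\xi_i(\vt,e)=0$ for every $\vt$, because $Z_i(\vt,e;\tilde\vt,s)$ does not involve $e_i$. In the chain rule at $\vt_0$, only the dependence through $r(\vt)$ remains. With $V_j$ as in the proof of Lemma~\ref{L:sep}, for the direction $v_n$, we obtain
\[
\kappa_1^2\le\|D_nv_n\|^2=-E\bigl[V_J(e_J)\,e_J\,\partial_J\Phi(e)\bigr]\to0,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ident}]
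If \eqref{eq:ID} fails, there are, along a subsequence, points $\vt=\vt_n$ with $\delta_n=\|\vt_n-\vt_0\|>0$ such that
\begin{equation}\label{eq:fail}
\Var\Delta_J(\vt,e^{J\to M})=o(\delta_n^2),\qquad E\Delta_J(\vt,e)=o(\delta_n).
\end{equation}
We examine the model near $u=M\one$. Put
\[
\bar F=a+b\gamma(\bar x),\quad p=g'(\bar F)\,b\,\bar x\gamma'(\bar x),\quad q=p(1-\lambda),\quad \Pm=q(\I-\lambda\W_2)^{-1}\W_1 .
\]
Then $\Pm$ is the Jacobian of $\ell(\vt;y)$ with respect to $\log y$ at $y=\bar x\one$, and its row sums equal $p\in(0,L]$. The Jacobian of $\Delta(\vt,u)$ with respect to $\log u$ at $M\one$ is
\[
\Gamma=(\Pm-\Pm_0)(\I-\Pm_0)^{-1}.
\]
Its row sums equal $\nu=(p-p_0)/(1-p_0)$, and $|\Gamma_{ij}|\le C\delta_n\omega^{d(i,j)}$ by locality.

\emph{Step 1: $\|\Gamma-\nu\I\|_*=o(\delta_n)$.} Apply Lemma~\ref{L:local} b) to
\[
\zeta_i(u)=\bigl(\Delta_i(\vt,u^{i\to M})-E\Delta_J(\vt,e^{J\to M})\bigr)/\delta_n .
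\]
This gives numbers $o_i\ge0$ with $n^{-1}\sum_io_i\to0$ such that
\begin{equation}\label{eq:secant}
|\Delta_i(\vt,u^j)-\Delta_i(\vt,M\one)|\le\delta_no_i,\qquad u^j=(M\one)^{j\to s},
\end{equation}
for all $j\ne i$ and all $s\in S$ with $s<M$.

In cases (ii) and (iii), we use that the second $u$-derivatives of $\Delta_i$ are $O(\delta_n)$ by Lemma~\ref{L:reg}. Taylor's formula and \eqref{eq:secant} yield $|\Gamma_{ij}|/\delta_n\le Co_i/(M-s)+C(M-s)$. Hence, for every $k$,
\[
\limsup_n\frac1{n\delta_n}\sum_{i\ne j}|\Gamma_{ij}|\le CN(k)(M-s)+C\sum_{l>k}N(l)\omega^l .
\]
Letting $s\uparrow M$ in $S$ and then $k\to\infty$ shows that the left side is zero.

In case (i), fix any $s\in S$ with $s<M$, and let $y=X(\vt_0,u^j)$. Here $\Pm_0=M\B_0$. Subtracting the equations for $y$ and $\bar x\one$ shows that $(\I-\Pm_0)(\bar x\one-y)$ is $\bar xt$ times the $j$-th unit vector, where
\[
t=(M-s)F_j(\vt_0;y)/\bar x\ge(M-s)a_0/\bar x .
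\]
Since $F$ is affine in $y$ on $[0,\bar x]^n$,
\[
F_i(\vt;y)/\bar F=1-t\,\bigl(\Pm(\I-\Pm_0)^{-1}\bigr)_{ij}\in(0,1],
\]
and the same holds at $\vt_0$. The left side of \eqref{eq:secant} is the absolute difference of the logarithms of these two numbers, and it is therefore at least $t|\Gamma_{ij}|$. Thus, $|\Gamma_{ij}|\le C\delta_no_i$, and the same splitting at distance $k$ applies.

In all cases, $n^{-1}\sum_{i\ne j}|\Gamma_{ij}|=o(\delta_n)$. As $|\Gamma_{ii}-\nu|\le\sum_{j\ne i}|\Gamma_{ij}|$, Step 1 is complete.

\emph{Step 2: $|p-p_0|+|\lambda-\lambda_0|=o(\delta_n)$.} Let $\mathbf T=(\I-\lambda\W_2)(\I-\lambda_0\W_2)$. A direct calculation gives
\[
\mathbf T(\Gamma-\nu\I)(\I-\Pm_0)=\bigl(q-(1-\nu)q_0\bigr)\W_1+\bigl((1-\nu)q_0\lambda-q\lambda_0\bigr)\W_2\W_1-\nu\mathbf T .
\]
The absolute column sums of $\mathbf T$ are at most $(1+N(1))^2$, and the absolute row sums of $\I-\Pm_0$ are at most $2$. By Step 1, the left side is $o(\delta_n)$ in $\|\cdot\|_*$. By Assumption~\ref{A:rank}, so are the three coefficients on the right side. Hence, $\nu$, $q-q_0$ and $q_0(\lambda-\lambda_0)$ are $o(\delta_n)$. Since $q_0>0$ and $p-p_0=\nu(1-p_0)$, the claim follows.

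\emph{Step 3.} The formulas $b=p/(g'(\bar F)\bar x\gamma'(\bar x))$ and $a=\bar F-b\gamma(\bar x)$ show that $\vt$ is a Lipschitz function of $(\lambda,p,\bar F)$. By Step 2, $|\bar F-\bar F_0|\ge\delta_n/C$ for large $n$. Write
\[
F_i(\vt;x)=\bar F-bz_i(\lambda),\qquad z(\lambda)=(1-\lambda)(\I-\lambda\W_2)^{-1}\W_1\bigl(\gamma(\bar x)\one-\gamma(x)\bigr).
\]
The $z_i(\lambda)$ are non-negative, bounded and Lipschitz in $\lambda$. All error terms below are uniform in $i$ and $e$.

In case (iii), $g'=1$, so $b-b_0=o(\delta_n)$ and $\Delta_i(\vt,e)=\bar F-\bar F_0+o(\delta_n)$. This contradicts \eqref{eq:fail}.

In cases (i) and (ii), $zg'(z)$ is non-decreasing and $F_i\ge\alpha_l$. If $\bar F>\bar F_0$, the formula for $b$ gives $b/\bar F\le(p/p_0)\,b_0/\bar F_0$. Consequently,
\[
F_i(\vt;x)/\bar F\ge F_i(\vt_0;x)/\bar F_0-o(\delta_n).
\]
It follows that $F_i(\vt;x)-F_i(\vt_0;x)\ge(\bar F-\bar F_0)\alpha_l/\bar F_0-o(\delta_n)$, so $\Delta_i(\vt,e)\ge\delta_n/C$ for all $i$. If $\bar F<\bar F_0$, the inequalities are reversed, and $\Delta_i(\vt,e)\le-\delta_n/C$ for all $i$. Again, \eqref{eq:fail} is contradicted.
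\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spGARCH}]
For the fixed value $K=\lceil\bar x\rceil$, the claim follows from Example~\ref{ex:sp}, Theorem~\ref{th:ident} (i) and Theorem~\ref{th:main}. It remains to show that $\lceil\max_ix_i\rceil=\lceil\bar x\rceil$ with probability tending to one. Fix $k$ and $\delta>0$. There are at least $n/N(2k)$ disjoint balls of radius $k$. With probability tending to one, all $e_j$ exceed $M-\delta$ on one of them. At its centre $i$, Lemma~\ref{L:reg} gives $x_i\ge\bar x-C(\delta+\omega^k)$. Thus, $\max_ix_i$ tends to $\bar x$ from below in probability, and the ceiling function is left-continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:NLS}]
a) The functions $\zeta_i(u)=\ell_i(\vt_0;X(\vt_0,u))-E\ell_i(\vt_0;x)$ are local. As they are bounded, \eqref{eq:OS} would imply $E\zeta_J^2\to0$. Take $s\in S$ with $s<M$. Then $X(\vt_0,s\one)=x_s\one$, where $x_s\le s\bar x/M<\bar x$, and so $\gamma(x_s)<\gamma(\bar x)$. Hence, $\zeta_i(M\one)-\zeta_i(s\one)$ is a positive number that depends on neither $i$ nor $n$. This contradicts Lemma~\ref{L:local} b).

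b) By Example~\ref{ex:sp}, Lemmas \ref{L:reg} and \ref{L:local} apply. We have
\[
\partial_\alpha Q_n(\vt_0)=-\frac{2}{(1-\lambda_0)n}\sum_i\frac{\eta_i}{h_i},\qquad h=a_0\sum_{l\ge0}(\B_0\diag(e))^l\one .
\]
The series for $h$ has non-negative coefficients, and $\B_0\ge\rho_0\W_1$ entrywise. Its term $l=2$ shows that
\[
\frac{\partial h_i}{\partial e_i}\ge a_0\rho_0^2\sum_{j\ne i}w_{1,ij}w_{1,ji}\,e_j .
\]
Since $h_i\le C$, the function $s\mapsto E(1/h_i\mid e_i=s)$ has derivative at most $-(\W_1^2)_{ii}/C$ on $[0,M]$. Chebyshev's association inequality gives
\[
E(\eta_i/h_i)\le-(\W_1^2)_{ii}\Cov(\log e_1,e_1)/C ,
\]
and this covariance is positive. Thus, there is a $\kappa_2>0$ with $E\,\partial_\alpha Q_n(\vt_0)\ge3\kappa_2$ for large $n$.

The variables $1/h_i$ are local, so resampling one error changes $\sum_i\eta_i/h_i$ by at most $C$ in $L^2$. By the Efron--Stein inequality, $\Var\partial_\alpha Q_n(\vt_0)\le C/n$. The second derivatives of $Q_n$ are bounded on $\Theta$ by $C(1+n^{-1}\sum_i|\eta_i|)$, which stays below a constant with probability tending to one. Hence, there is a $\delta>0$ such that the ball of radius $\delta$ around $\vt_0$ lies in the interior of $\Theta$ and, with probability tending to one, $\partial_\alpha Q_n\ge\kappa_2$ on this ball. The ball then contains no stationary point and no minimizer.
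\end{proof}

\end{document}
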